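# POINTWISE CONVERGENCE AND MESH-INDEPENDENT PENALTY THRESHOLDS FOR SURFACE RECONSTRUCTION VIA $L^1$-MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surface reconstruction from local measurements by minimizing the total variation of the gradient over continuous cubic finite elements is analyzed. A weighted error estimate is proved, both for interpolation and for $\ell_1$ fitting with weight $\beta$. On quasi-uniform meshes with $\beta\ge h^2$, it gives an $L^p$ error of order $h^2\max(1,1/\beta)$ for surfaces in $W^{2,p}$, $1\le p\le\infty$. This order is sharp for vertex data, and for small $\beta$ it is unaffected by locally sparse outliers of any size. For vertex data on tensor-product meshes with Gaussian quadrature, explicit penalty thresholds are found beyond which all minimizers are $\mathcal C^1$ and interpolate. They depend only on the aspect ratio of the cells. On square meshes the best common threshold is exactly $8+8\sqrt{5/3}$.

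**Key words.** finite elements, $L^1$-minimization, $L^1$-splines, pointwise error estimates, exact penalty, outliers

**AMS subject classifications.** 41A15, 41A25, 65N30, 90C25

## 1. Introduction.

Terrain data and digital images combine smooth regions with creases, cliffs, and occasional faulty samples. A good reconstruction should not let such features spoil the surface elsewhere. Lavery [11] observed that splines minimizing the $L^1$-norm of the second derivatives behave well in this respect. Dobrev, Guermond, and Popov [6] replaced his $\mathcal C^1$-splines by continuous cubic finite elements. They penalize the jumps of the normal derivative with a weight $\alpha$, and either interpolate the data or penalize the $\ell_1$ misfit with a weight $\beta$.

Two main facts are proved in [6]. First, the interpolating reconstruction $u_h$ of a function $u$ satisfies

$$\sum_{T\in\mathcal T_h}h_T^{j-2}|u-u_h|_{W^{j,1}(T)}\le c\,|\nabla u|_{BV},\qquad j=0,1; \tag{1.1}$$

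see [6, Props. 2.2 and 2.4]. Convergence of the relaxed method is left open [6, Rem. 2.3]. Second, on a fixed quadrilateral mesh with vertex data, the minimizers are $\mathcal C^1$ and interpolate once $\alpha$ and $\beta$ are large enough [6, Prop. 2.5]. The thresholds are not shown to be uniform in the mesh size, although experiments suggest that $\alpha=5$ always gives $\mathcal C^1$ surfaces [6, Rem. 2.4].

Related error bounds are either global or concern quadratic energies. Lai [10] estimated the $L^1$ error of interpolating and smoothing $L^1$-splines for smooth data. Maximum-norm bounds for splines of minimal quadratic energy were obtained by von Golitschek, Lai, and Schumaker [7] using Hilbert space arguments. The robustness of $\ell_1$ fitting was studied by Nikolova [12] and, with global rates, by Hohage and Werner [9]. For a mesh-free Hessian variation, Ambrosio, Brena, and Conti [2] found interpolating minimizers as soon as the weight of the misfit reaches $4\pi$. We know of no earlier pointwise error bound for the method of [6], and of no mesh-independent thresholds for it.

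The present paper strengthens both results of [6].

(i) For local measurements, which include those used in the experiments of [6], Theorem 3.1 replaces (1.1) by an estimate with exponential weights. It covers interpolation, relaxation, noise, and sparse outliers. On shape-regular meshes with $\beta$ bounded below, it gives uniform convergence and second-order accuracy in every $L^p$ for exact data from $W^{2,p}$. For vertex data on quasi-uniform meshes, the relaxed method converges for all continuous surfaces if and only if $\beta/h^2\to\infty$.

(ii) For vertex data on tensor-product meshes of aspect ratio at most $\rho$, with the quadratures of [6], Theorem 4.1 gives the thresholds

$$\bar\alpha=18.1\rho^2,\qquad \bar\beta=8+4\sqrt{5/3}\,(\rho+\rho^{-1}).$$

The second is optimal and the first is optimal up to a constant factor. In particular, $\alpha=5$ can fail when $\rho=3$. Whether it suffices on squares is not decided here.

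Several tools are borrowed. The proof of (i) adapts the superapproximation technique of Nitsche and Schatz [13] to a nonsmooth functional, and absorbs the outliers through a sup-norm bound in the spirit of [9]. The upper bounds in (ii) follow the exact penalty principle [8]. The misfit is removed by local corrections as in [2], and the jumps by an enriching operator of the kind used by Brenner and Sung [4].

Section 2 fixes the setting and the assumptions. The weighted estimate, its consequences, and its optimality occupy section 3. The thresholds are stated in section 4 and proved in the appendix. Section 5 lists what remains open.

## 2. The $L^1$-minimization problem.

**2.1. The function space.** Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon, and set

$$X:=\{v\in W^{1,1}(\Omega):\nabla v\in[BV(\Omega)]^2\}.$$

The variation measure of the Hessian of $v\in X$ is denoted $|D^2v|$. It is concentrated on $\Omega$, it has no atoms [3], and its mass is equivalent to $|\nabla v|_{BV}$. Functions in $X$ are continuous on $\overline\Omega$; see [5, 14].

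Call an open triangle or convex quadrilateral $K$ regular if its sides are comparable to its diameter $h_K$ and its angles are bounded away from $0$ and $\pi$. The embeddings $W^{2,1}\subset L^\infty$ and $BV\subset L^2$, the trace theorem in $BV$ [1, 3], and scaling give

$$\|v\|_{L^\infty(K)}+\|\nabla v\|_{L^2(K)}+\|\nabla v\|_{L^1(\partial K)}\le c\big(|D^2v|(K)+h_K^{-2}\|v\|_{L^1(K)}\big). \tag{2.1}$$

By the Poincaré inequality there is an affine function $q_K$ such that the left-hand side of (2.1), evaluated at $v-q_K$, is at most $c|D^2v|(K)$.

**2.2. The finite element setting.** Let $(\mathcal T_h)_{h>0}$ be conforming meshes of uniformly regular elements, with $h=\max h_T$. Let $\mathcal V_h$ be the set of vertices and $\mathcal S_h$ the set of elements and interior edges. The space $X_h$ consists of the continuous functions that are in $\mathbb P_3$ on triangles and in the mapped space $\mathbb Q_3$ on quadrilaterals. It contains the affine functions. Its Lagrange interpolation operator $\mathcal I_h$ is stable in the maximum norm on each element.

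Set $\omega_T^0=\overline T$, let $\omega_T^{k+1}$ be the union of the closed elements meeting $\omega_T^k$, and write $\omega_T=\omega_T^1$. Only $k\le3$ is used. These patches have bounded overlap, and any two points of a patch are joined within it by a path of length at most $ch_T$.

Suppose $T$ and $T'$ share an edge $F$. The continuity of $v\in X$ bounds $q_T-q_{T'}$ on $F$, and the jump of $\nabla v$ bounds $|F|\,|\nabla q_T-\nabla q_{T'}|$. Both bounds are $c|D^2v|(T\cup F\cup T')$. The elements around a vertex are connected through edges, so

$$\|v-q_T\|_{L^\infty(\omega_T^k)}\le c\,|D^2v|(\omega_T^k)\qquad\forall v\in X. \tag{2.2}$$

We also use the standard inverse inequalities: for $w\in X_h$ and $j=0,1$,

$$\|D^jw\|_{L^\infty(T)}\le ch_T^{-2}\|D^jw\|_{L^1(T)},\qquad |D^2w|(\overline T)\le c\|w\|_{L^\infty(\omega_T)}. \tag{2.3}$$

**2.3. The measurements.** Each measurement is a linear functional $d_i$ on $\mathcal C^0(\overline\Omega)$, attached to an element $T_i$ and a site $z_i\in\overline T_i$. The number of indices per element is bounded. We call the measurements *local* if the following hold.

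- (M1) $|d_i(v)|\le c\|v\|_{L^\infty(\omega_{T_i})}$.
- (M2) There are $\psi_i\in X_h$, supported in $\omega_{T_i}$, with $\|\psi_i\|_{L^\infty}\le c$, $d_i(\psi_i)=1$, and $d_j(\psi_i)=0$ for $j\ne i$.
- (M3) $\|q\|_{L^\infty(T)}\le c\sum_{T_i\subset\omega_T}|d_i(q)|$ for all $T$ and all affine $q$.

*Remark* 2.1. Vertex values are local, with hat functions as $\psi_i$. Cell averages and barycenter values are local on tensor-product meshes with at least two cells in each direction, with cell bubbles as $\psi_i$. These are the three kinds of data used in the experiments of [6]. Conditions (M1)–(M3) take the place of the abstract assumptions [6, (2.4)–(2.7)].

**2.4. The discrete problem.** For $S\in\mathcal S_h$, let $e_S$ be a seminorm on $X_h$ with

$$c^{-1}|D^2v|(S)\le e_S(v)\le c\,|D^2v|(S). \tag{2.4}$$

The choice in [6] is

$$e_T(v)=\int_T\big(|v_{xx}|+2|v_{xy}|+|v_{yy}|\big),\qquad e_F(v)=\alpha\int_F|[\![\partial_{\boldsymbol n}v]\!]|,$$

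or an equivalent quadrature of these integrals. Given data $\varpi_i$ and $\beta\in(0,\infty]$, we minimize over $X_h$ the functional

$$J_h(v)=R_h(v)+\beta\sum_i|d_i(v)-\varpi_i|,\qquad R_h(v)=\sum_{S\in\mathcal S_h}e_S(v). \tag{2.5}$$

The value $\beta=\infty$ means that the constraints $d_i(v)=\varpi_i$ are imposed. They can be met owing to (M2). Minimizers exist, since $J_h$ is coercive by (2.4) and (M3).

## 3. Convergence.

**3.1. The weighted estimate.** Set $b=\min(1,\beta)$. The natural length scale of (2.5) is $h_T/\sqrt b$. We assume that there is a positive function $\ell$ on $\overline\Omega$ such that

$$\ell\le c,\qquad|\ell(x)-\ell(y)|\le c|x-y|,\qquad c^{-1}\ell\le h_T/\sqrt b\le c\,\ell\ \text{ on each }\overline T. \tag{3.1}$$

This holds in the following two cases.

- (a) The meshes are as in section 2.2 and $\beta\ge\beta_0>0$. Take for $\ell$ the $\mathbb P_1/\mathbb Q_1$ function whose value at a vertex is the largest adjacent $h_T$.
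- (b) The meshes are quasi-uniform and $\beta\ge h^2$. Take $\ell=h/\sqrt b$.

In this section constants depend only on $\Omega$, the mesh regularity, and the constants in (M1)–(M3), (2.4), and (3.1). They may thus depend on $\alpha$, but not on $h$, $\beta$, or the data.

Given $u\in X$, a set $O$ of indices (the outliers), and a weight $\phi$, define

$$\epsilon_i=\varpi_i-d_i(u),\qquad \mu(\phi)=\int_\Omega\phi\,\mathrm d|D^2u|+b\sum_{i\notin O}\phi(z_i)|\epsilon_i|.$$

The data indexed by $O$ do not appear in $\mu$.

THEOREM 3.1. *Assume* (M1)–(M3), (2.4), *and* (3.1). *There are $\delta\in(0,1)$ and $c$ with the following property. Let $u\in X$, let the data be arbitrary, and let $O$ and the positive weight $\phi\in\mathcal C^2(\overline\Omega)$ satisfy*

$$b\,\#\{i\in O:|z_i-x|\le\ell(x)\}\le\delta\qquad\forall x\in\overline\Omega, \tag{3.2}$$

$$\ell|\nabla\phi|+\ell^2|D^2\phi|\le\delta\phi\qquad\text{in }\overline\Omega. \tag{3.3}$$

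*If $u_h\in X_h$ and $J_h(u_h)\le\min J_h+\eta$, then*

$$\|\phi(u-u_h)\|_{L^\infty}+\sum_{j=0}^1\int_\Omega\phi\,\ell^{j-2}|D^j(u-u_h)|+\int_\Omega\phi\,\mathrm d|D^2u_h|\le c\big(\mu(\phi)+\eta\max\phi\big). \tag{3.4}$$

*Remark* 3.1. Condition (3.2) forces $O=\emptyset$ when $\beta>\delta$. In case (b) a disk of radius $\ell$ contains on the order of $1/b$ sites. For small $\beta$, a fixed fraction of the data in each such disk may therefore be wrong by arbitrary amounts.

**3.2. Proof of Theorem 3.1.** In the next four lemmas $\delta\in(0,1)$ is arbitrary, (3.2)–(3.3) hold, and $c$ does not depend on $\delta$. Since $h_T\le c\ell$, both $\phi$ and $\ell$ are comparable to constants on each patch. Fix $x_S\in S$ for each $S\in\mathcal S_h$, and set

$$\phi_S=\phi(x_S),\qquad\phi_i=\phi(z_i),\qquad\|v\|_\phi=\int_\Omega\phi\,\mathrm d|D^2v|+\int_\Omega\phi\,\ell^{-2}|v|.$$

LEMMA 3.2. *Every $v\in X$ satisfies*

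$$\|\phi v\|_{L^\infty}+\int_\Omega\phi\,\ell^{-1}|\nabla v|\le c\|v\|_\phi,\qquad b\sum_{i\in O}\phi_i|d_i(v)|\le c\delta\|v\|_\phi.$$

*Proof.* Start from a fixed triangulation of $\Omega$. Split a triangle $K$ into four similar ones as long as $h_K>\min_{\overline K}\ell$. The process stops and yields a partition into regular triangles. On each of them $h_K\le\ell\le ch_K$. The upper bound follows from $\ell\le c$ if $K$ is an initial triangle, and otherwise from the Lipschitz bound on the parent of $K$. By (3.3), $\phi$ is comparable to a constant $\phi_K$ on $K$. Hence (2.1) gives

$$\sum_K\phi_K\big(\|v\|_{L^\infty(K)}+\|\nabla v\|_{L^2(K)}\big)\le c\|v\|_\phi. \tag{3.5}$$

The first claim follows, since $\int_K\ell^{-1}|\nabla v|\le c\|\nabla v\|_{L^2(K)}$.

By (M1), $\phi_i|d_i(v)|\le c\,\phi(y_i)|v(y_i)|$ for some $y_i\in\omega_{T_i}$. Consider the indices $i\in O$ with $y_i\in\overline K$. Their sites lie within distance $ch_K$ of $K$ and satisfy $\ell(z_i)\ge h_K/c$. These sites are thus covered by a bounded number of the disks in (3.2), so there are at most $c\delta/b$ such indices. Now use (3.5) again. ∎

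LEMMA 3.3. *Every $w\in X_h$ satisfies*

$$\|w\|_\phi\le c\Big(\sum_S\phi_Se_S(w)+b\sum_i\phi_i|d_i(w)|\Big).$$

*Proof.* Apply (M3) to the affine function $q_T$ associated with $w$. Then (M1) and (2.2) give

$$\|w\|_{L^\infty(T)}\le c\Big(|D^2w|(\omega_T^2)+\sum_{T_i\subset\omega_T}|d_i(w)|\Big).$$

Multiply by $\int_T\phi\,\ell^{-2}\le cb\phi_T$, sum over $T$, and use $b\le1$ and (2.4). ∎

LEMMA 3.4. *There is $v_h\in X_h$ with $\|u-v_h\|_\phi+\sum_S\phi_Se_S(v_h)\le c\mu(\phi)$ such that $d_i(v_h)=\varpi_i$ for all $i$ if $\beta\ge1$, and $d_i(v_h)=d_i(u)$ for all $i$ if $\beta<1$.*

*Proof.* Define $\Pi_hv=\mathcal I_hv+\sum_id_i(v-\mathcal I_hv)\psi_i$. This operator preserves the measurements and the affine functions, and $\|\Pi_hv\|_{L^\infty(\omega_T)}\le c\|v\|_{L^\infty(\omega_T^3)}$. Applying it to $u-q_T$ and using (2.2)–(2.3), we obtain

$$\|u-\Pi_hu\|_{L^\infty(T)}+|D^2\Pi_hu|(\overline T)\le c\,|D^2u|(\omega_T^3).$$

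Multiplying by $\phi_T$ and summing proves the claim for $\beta<1$, with $v_h=\Pi_hu$. If $\beta\ge1$, then $O=\emptyset$ and $b=1$. In that case take $v_h=\Pi_hu+\sum_i\epsilon_i\psi_i$ and note that $\|\psi_i\|_\phi\le c\phi_i$. ∎

LEMMA 3.5 (superapproximation). *For every $w\in X_h$ there is $m\in X_h$ such that*

$$\sum_Se_S(m-\phi_Sw)+b\sum_i|d_i(m)-\phi_id_i(w)|\le c\delta\|w\|_\phi,$$

*and such that the second sum vanishes if $\beta\ge1$.*

*Proof.* Let $m_0=\mathcal I_h(\phi w)$. Fix $S$, choose $T$ with $S\subset\overline T$, and set $q(x)=w(x_S)\nabla\phi(x_S)\cdot(x-x_S)$. Then

$$\phi w-\phi_Sw-q=(\phi-\phi_S)(w-w(x_S))+w(x_S)\big(\phi-\phi_S-\nabla\phi(x_S)\cdot(x-x_S)\big).$$

By (3.3) and (2.3), the maximum of this function on $\omega_T$ is at most

$$c\delta\int_{\omega_T}\phi\,\big(\ell^{-1}|\nabla w|+\ell^{-2}|w|\big).$$

The same bound holds for its interpolant $m_0-\phi_Sw-q$. Since $e_S(q)=0$, it also holds for $e_S(m_0-\phi_Sw)$, by (2.3)–(2.4). Summing and using Lemma 3.2 gives $\sum_Se_S(m_0-\phi_Sw)\le c\delta\|w\|_\phi$.

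Next, the numbers $r_i=d_i(m_0)-\phi_id_i(w)=d_i\big(\mathcal I_h((\phi-\phi_i)w)\big)$ satisfy $|r_i|\le c\delta\phi_i\|w\|_{L^\infty(\omega_{T_i})}$. Since $bh_T^{-2}\le c\ell^{-2}$, (2.3) yields $b\sum_i|r_i|\le c\delta\|w\|_\phi$. Take $m=m_0$ if $\beta<1$. If $\beta\ge1$, take $m=m_0-\sum_ir_i\psi_i$ and use $R_h(\psi_i)\le c$. ∎

*Proof of Theorem* 3.1. Normalize $\max\phi=1$. Let $w=u_h-v_h$ with $v_h$ from Lemma 3.4, and let $m$ be given by Lemma 3.5. We compare $u_h$ with $u_h-m$. When $\beta=\infty$ this competitor satisfies the constraints, because $d_i(m)=\phi_id_i(w)=0$. For each $S$,

$$u_h-m=(1-\phi_S)u_h+\phi_Sv_h-(m-\phi_Sw),$$

and so

$$e_S(u_h-m)\le(1-\phi_S)e_S(u_h)+\phi_Se_S(v_h)+e_S(m-\phi_Sw).$$

The misfits are bounded in the same way, with $\phi_i$ in place of $\phi_S$. The inequality $J_h(u_h)\le J_h(u_h-m)+\eta$ then becomes

$$\sum_S\phi_Se_S(u_h)+\beta\sum_i\phi_iD_i\le\sum_S\phi_Se_S(v_h)+c\delta\|w\|_\phi+\eta, \tag{3.6}$$

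where $D_i=|d_i(u_h)-\varpi_i|-|d_i(v_h)-\varpi_i|$. The sum over $i$ is absent if $\beta=\infty$.

If $\beta\ge1$, then $D_i=|d_i(w)|$. If $\beta<1$, then

$$D_i=|d_i(w)-\epsilon_i|-|\epsilon_i|\ge|d_i(w)|-2\min\big(|\epsilon_i|,|d_i(w)|\big).$$

Bound the minimum by $|\epsilon_i|$ for $i\notin O$ and by $|d_i(w)|$ for $i\in O$. In all cases, (3.6) and Lemmas 3.2 and 3.4 give

$$\sum_S\phi_Se_S(w)+b\sum_i\phi_i|d_i(w)|\le c\mu(\phi)+c\delta\|w\|_\phi+\eta.$$

By Lemma 3.3 the left-hand side is at least $\|w\|_\phi/c$. We now fix $\delta$ small enough to absorb the middle term on the right. Then $\|u-u_h\|_\phi\le c(\mu(\phi)+\eta)$, and Lemma 3.2 gives (3.4). ∎

*Remark* 3.2. Take exact data and $\phi=1$. Then $\min J_h\le R_h(\Pi_hu)\le c|D^2u|(\Omega)$. In case (a), (3.4) therefore yields (1.1) for every $\beta\in[\beta_0,\infty]$ and for all almost minimizers in the sense of [6], that is, whenever $J_h(u_h)\le c_a\min J_h$ with $c_a$ fixed. This settles [6, Rem. 2.3] for local measurements.

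**3.3. Pointwise and $L^p$ bounds.** Let $L=\max\ell$. Thus $L=h$ in case (a) and $L=h/\sqrt b$ in case (b). The symbol $D_h^j$ denotes elementwise derivatives.

PROPOSITION 3.6. *Under the assumptions of Theorem* 3.1, *let $O$ satisfy* (3.2), *let $u_h$ be any minimizer of $J_h$, and set $\kappa=\delta/4$.*

1. *For all $u\in X$ and $x\in\overline\Omega$,*
$$|u-u_h|(x)+|D^2u_h|(B(x,L))\le c\,\mu\big(e^{-\kappa|x-\cdot|/L}\big). \tag{3.7}$$
2. *Assume that $\varpi_i=d_i(u)$ for $i\notin O$. If $u\in X$, then $u_h\to u$ uniformly as $L\to0$. If $u\in W^{2,p}(\Omega)$, $1\le p\le\infty$, then*
$$\|u-u_h\|_{L^p}\le cL^2\|D^2u\|_{L^p}. \tag{3.8}$$
3. *In case* (b), *$\|u_h\|_{L^\infty}\le c\max_{i\notin O}|\varpi_i|$ for arbitrary data. If moreover $\varpi_i=d_i(u)$ for $i\notin O$, then $u_h\to u$ uniformly as $L\to0$ for every $u\in\mathcal C^0(\overline\Omega)$, and for $u\in W^{2,p}(\Omega)$,*
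$$\|D_h^j(u-u_h)\|_{L^p}\le c\max(1,\beta^{-1})\,h^{2-j}\|D^2u\|_{L^p},\qquad j=0,1,2. \tag{3.9}$$

*Proof.* The weight $\phi(y)=\exp\big(-\kappa\sqrt{1+|x-y|^2/L^2}\big)$ satisfies $L|\nabla\phi|+L^2|D^2\phi|\le4\kappa\phi$, and hence (3.3). It lies between $e^{-\kappa}e^{-\kappa|x-y|/L}$ and $e^{-\kappa|x-y|/L}$. This proves (3.7).

In part 2 the right-hand side of (3.7) is $c\int e^{-\kappa|x-y|/L}\,\mathrm d|D^2u|(y)$. It is continuous in $x$ and decreases to zero as $L\downarrow0$, since $|D^2u|$ has no atoms. Dini's theorem gives uniform convergence. The kernel has integral $cL^2$, so Young's inequality gives (3.8).

In case (b) we have $b\sum_ie^{-\kappa|x-z_i|/L}\le cbL^2/h^2=c$. Applying (3.7) to a smooth function $g$ in place of $u$ gives

$$\|g-u_h\|_{L^\infty}\le c\Big(L^2\|D^2g\|_{L^\infty}+\max_{i\notin O}|\varpi_i-d_i(g)|\Big).$$

The choice $g=0$ proves the first claim of part 3. Choosing $g$ uniformly close to $u$ proves the second. Finally, $\sum_{j\le2}h^j\|D_h^j(u-\mathcal I_hu)\|_{L^p}\le ch^2\|D^2u\|_{L^p}$. Together with (3.8) and the inverse inequality for $u_h-\mathcal I_hu$, this gives (3.9). ∎

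Estimate (3.7) quantifies the locality of the method: the influence of a crease or of a noisy datum decays exponentially on the scale $L$.

**3.4. Optimality.** The dependence on $h$ and $\beta$ in (3.8) cannot be improved for vertex data.

PROPOSITION 3.7. *Consider exact vertex data on quasi-uniform meshes.*

1. *If $\beta\ge h^2$, there is a nonzero $u\in\mathcal C_0^\infty(\Omega)$ such that every minimizer satisfies $\|u-u_h\|_{L^p}\ge c^{-1}\max(1,\beta^{-1})h^2\|D^2u\|_{L^p}$ for all $1\le p\le\infty$.*
2. *If $\beta/h^2$ is bounded along a sequence $h\to0$, there is a fixed nonzero $u\in\mathcal C_0^\infty(\Omega)$ whose only reconstruction is $u_h=0$ for all small $h$ in the sequence.*

*Proof.* Let $u$ be a fixed smooth bump rescaled to a disk of radius $r$. Then $\|u\|_{L^p}$ is comparable to $r^2\|D^2u\|_{L^p}$. Let $O$ index the vertices in the disk, so that $\#O\le c_1(1+r^2/h^2)$. If $\beta\ge h^2$ and $b\,\#O\le\delta$, we may apply Theorem 3.1 to the zero function with these outliers. Then $\mu=0$, so $u_h=0$.

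If $b\le\delta/(2c_1)$, this applies with $r=\varepsilon h/\sqrt b$ for a small fixed $\varepsilon$. Otherwise, place the disk inside one element, with $r$ comparable to $h$ and $O=\emptyset$. This proves part 1.

For part 2, suppose $\beta\le\beta':=Ch^2$ with $C\ge1$, and fix $r$ with $c_1Cr^2\le\delta/2$. For small $h$, zero is the only minimizer of the functional $J_h'$ with weight $\beta'$. Set $s=\beta/\beta'$. Then $J_h=(1-s)R_h+sJ_h'$, so $J_h(v)\ge sJ_h'(v)>sJ_h'(0)=J_h(0)$ for $v\ne0$. ∎

## 4. The penalty thresholds.

Let $\Omega$ now be a rectangle with a tensor-product mesh, possibly nonuniform, whose cells have aspect ratio at most $\rho\ge1$. The measurements are the vertex values. We use the Gaussian rules of [6, section 2.5]: $3\times4$ points for $v_{xx}$, $3\times3$ for $v_{xy}$, $4\times3$ for $v_{yy}$, and four points on edges. Denote the resulting sums for $|v_{xx}|$, $|v_{xy}|$, $|v_{yy}|$, and $|[\![\partial_{\boldsymbol n}v]\!]|$ by $E_{xx}$, $E_{xy}$, $E_{yy}$, and $G$. Then

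$$J_h(v)=E(v)+\alpha G(v)+\beta\sum_{z\in\mathcal V_h}|v(z)-\varpi_z|,\qquad E=E_{xx}+2E_{xy}+E_{yy}.$$

Note that $G(v)=0$ if and only if $v\in\mathcal C^1(\overline\Omega)$. Set

$$\sigma=\sqrt{5/3},\qquad\bar\alpha=18.1\rho^2,\qquad\bar\beta=8+4\sigma(\rho+\rho^{-1}).$$

THEOREM 4.1. *On every such mesh and for all data, the following hold.*

1. *If $\alpha>\bar\alpha$ and $\beta\in(0,\infty]$, every minimizer is in $\mathcal C^1(\overline\Omega)$.*
2. *If $\beta>\bar\beta$ and $\alpha>0$, every minimizer interpolates the data.*

*Conversely, fix $\alpha$, $\beta$, and $\rho$, and consider the uniform mesh of $N\times N$ cells of aspect ratio $\rho$. For all large $N$, the following hold.*

3. *If $\alpha\le0.64\rho^2$ and $\beta>\bar\beta$, there are data for which no minimizer is in $\mathcal C^1(\overline\Omega)$.*
4. *If $\alpha>\bar\alpha$ and $\beta<\bar\beta$, there are data for which no minimizer interpolates.*

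The proof is deferred to the appendix. Part 3 shows that no single value of $\alpha$ works for all aspect ratios, and that $\alpha=5$ fails for $\rho=3$. On squares, the theorem identifies the best mesh-independent constant in [6, Prop. 2.5, part 2(c)].

COROLLARY 4.2. *The smallest $\gamma$ such that $\min(\alpha,\beta)>\gamma$ makes every minimizer a $\mathcal C^1$ interpolant, on all square meshes of rectangles and for all vertex data, is*

$$\gamma=8+8\sqrt{5/3}=18.3279\ldots$$

*Proof.* For $\rho=1$ this number equals $\bar\beta$ and exceeds $\bar\alpha$. It is sufficient by parts 1 and 2, and no smaller number is sufficient by part 4. ∎

*Remark* 4.1. For $\alpha=19\rho^2$ and $\beta=\infty$, the minimizers of $J_h$ are exactly the $\mathcal C^1$ bicubic interpolants that minimize $E$, which are $L^1$-splines in the sense of Lavery. Tensor-product meshes of bounded aspect ratio are quasi-uniform. Hence Proposition 3.6 applies to these splines, with constants depending only on $\Omega$ and $\rho$. In particular, $\|D^2u_h\|_{L^p}\le c\|D^2u\|_{L^p}$ for exact data and all $1\le p\le\infty$, although only an $L^1$-norm is minimized.

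*Remark* 4.2. Parts 1 and 2 also hold, with unspecified mesh-independent thresholds, on any shape-regular conforming mesh of axis-parallel rectangles, with or without quadrature. Given $v\in X_h$, let $v^*$ be the $\mathcal C^1$ bicubic whose values $v,v_x,v_y,v_{xy}$ at each vertex are taken from one adjacent cell. Across an edge, each of these quantities is continuous, or changes by the normal derivative jump or by its tangential derivative. Inverse inequalities then give $E(v-v^*)\le cG(v)$, as in [4]. This replaces Lemma A.2 below, and the proof of the two parts is otherwise the same. General quadrilaterals are not treated here.

## 5. Conclusion.

For local measurements and under the scale condition (3.1), the reconstruction of [6] satisfies an exponentially localized error estimate. On quasi-uniform meshes with vertex data, the resulting $L^p$ error has the optimal dependence on $h$ and $\beta$. On tensor-product meshes, penalty parameters depending only on the aspect ratio produce $\mathcal C^1$ interpolants, and the optimal threshold for $\beta$ is known exactly.

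The optimal threshold for $\alpha$ has only been located between $0.64\rho^2$ and $18.1\rho^2$. Its exact value, and with it the sufficiency of $\alpha=5$ on square meshes, remains open.

## Appendix. Proof of Theorem 4.1.

Two lemmas give the upper bounds, and a third supplies the lower bounds.

On $[0,1]$ we use the variables $s$ and $t=2s-1$; primes denote derivatives in $s$. The three-point Gaussian rule has nodes $t=0$ and $t=\pm1/\sigma$, with weights $4/9$ and $5/18$. The four-point rule has nodes $\pm\tau_1$ and $\pm\tau_2$, where $\tau_1\approx0.339981$ and $\tau_2\approx0.861136$, with weights $\approx0.326073$ and $0.173927$.

For a piecewise cubic $f$ of one variable, let $[f]_0$ be the composite four-point rule applied to $|f|$. Let $[f]_1$ and $[f]_2$ be the composite three-point rule applied to $|f'|$ and $|f''|$. Then

$$E(f\otimes g)=[f]_2[g]_0+2[f]_1[g]_1+[f]_0[g]_2. \tag{A.1}$$

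The cubic $H(s)=(1-s)^2(1+2s)$ has $[H]_0=\frac12$, $[H]_1=1$, and $[H]_2=2\sigma$. For a vertex $z$, let $H_z\in X_h\cap\mathcal C^1$ be the tensor product of rescaled copies of $H$ that equals one at $z$ and vanishes at the other vertices. By (A.1), each adjacent cell of size $h'\times k'$ contributes

$$2+\sigma(h'/k'+k'/h') \tag{A.2}$$

to $E(H_z)$. In particular, $E(H_z)\le\bar\beta$.

The jumps are removed with the cubic $\chi(s)=(1-s)^2(4s-1)/12$. It satisfies

$$\chi(0)=-\tfrac1{12},\qquad\chi'(0)=\tfrac12,\qquad\chi(1)=\chi'(1)=0.$$

From $\chi'=t(t-1)/4$ and $\chi''=t-\frac12$ we get $[\chi]_1=\sigma/12$ and $[\chi]_2=\sigma/3+2/9$. Moreover, $\chi$ has mean zero and is negative only at the first of the four nodes, where $\chi\approx-0.052121$. Thus $[\chi]_0\approx0.018131$. Set

$$a_0=0.0363,\quad a_1=0.2152,\quad a_2=1.3052,\quad A=0.0937,\quad B=0.7637.$$

These numbers satisfy

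$$2[\chi]_j\le a_j,\qquad a_0a_2+a_1^2\le A,\qquad(1+\sigma)/3\le B\le12A. \tag{A.3}$$

LEMMA A.1. *For a cubic $g$ on $[0,1]$, set*

$$Q(g)=|g'(0)|+|g'(1)|,\qquad Z(g)=\big|g(0)+\tfrac1{12}g'(0)\big|+\big|g(1)-\tfrac1{12}g'(1)\big|.$$

*Then*

$$\Phi(g):=a_2[g]_0+2a_1[g]_1+a_0[g]_2+AQ(g)+BZ(g)\le18.1\,[g]_0.$$

*Proof.* The map $\Phi$ is a seminorm, and $[g]_0$ is a weighted $\ell_1$-norm of the four nodal values. It therefore suffices to check the Lagrange basis polynomials, normalized by $[g]_0=1$. By symmetry, only the nodes $\tau_1$ and $\tau_2$ need be considered. In terms of Legendre polynomials, the normalized basis polynomial of the node $\tau$ is

$$g=1+\sum_{j=1}^3c_jP_j(t),\qquad c_j=(2j+1)P_j(\tau).$$

We have $g'=2c_1+6c_2t+c_3(15t^2-3)$ and $g''=12c_2+60c_3t$. Hence

$$[g]_1=\tfrac49|2c_1-3c_3|+\tfrac59\max\big(|2c_1+6c_3|,\,6|c_2|/\sigma\big),$$

$$[g]_2=\tfrac{16}3|c_2|+\tfrac59\max\big(12|c_2|,\,60|c_3|/\sigma\big),$$

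$$Q=2\max\big(|2c_1+12c_3|,\,6|c_2|\big),\qquad Z=\max\big(|2+c_2|,\,\tfrac53|c_1|\big).$$

The values follow; the last five columns are upper bounds.

| node | $c_1$ | $c_2$ | $c_3$ | $[g]_1$ | $[g]_2$ | $Q$ | $Z$ | $\Phi$ |
|---|---|---|---|---|---|---|---|---|
| $\tau_1$ | 1.01994 | −1.63310 | −2.88210 | 13.23 | 83.13 | 65.10 | 1.71 | 17.43 |
| $\tau_2$ | 2.58341 | 3.06167 | 2.13323 | 10.53 | 71.41 | 61.54 | 5.07 | 18.07 |

Both values of $\Phi$ are below $18.1$. ∎

LEMMA A.2. *For every $v\in X_h$ there is $v^*\in X_h\cap\mathcal C^1(\overline\Omega)$ with the same vertex values such that $E(v-v^*)\le\bar\alpha\,G(v)$.*

*Proof. Step 1: construction.* Let $x_i$ be an interior knot with adjacent steps $h_\pm$, and let $\bar h=2h_+h_-/(h_++h_-)$. Define $\chi_i(x)=\bar h\chi(|x-x_i|/h_\pm)$ on the two adjacent intervals and $\chi_i=0$ elsewhere. Its derivative jumps by one at $x_i$ and is continuous at the other knots. By (A.3),

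$$\chi_i(x_i)=-\bar h/12,\qquad[\chi_i]_0\le a_0h_+h_-,\qquad[\chi_i]_1\le a_1\bar h,\qquad[\chi_i]_2\le a_2.$$

Define $\xi_j(y)$ in the same way at an interior knot $y_j$, with steps $k_\pm$ and harmonic mean $\bar k$.

The map $f\mapsto f-\sum_i[\![f']\!](x_i)\chi_i$ sends continuous cubic splines to $\mathcal C^1$ cubic splines. Applying it to $v$ in both variables gives a $\mathcal C^1$ function $v-w$.

To describe $w$, let $g_i(y)$ be the jump of $v_x$ across $x=x_i$, and let $f_j(x)$ be the jump of $v_y$ across $y=y_j$. These are continuous cubic splines, and $[\![g_i']\!](y_j)=[\![f_j']\!](x_i)$. Splitting the mixed term equally, we obtain $w=\sum_iW_i+\sum_j\widetilde W_j$, where

$$W_i=\chi_i\otimes\Big(g_i-\tfrac12\sum_j[\![g_i']\!](y_j)\,\xi_j\Big)$$

and $\widetilde W_j$ is defined symmetrically from $f_j$.

Set $v^*=v-w+\sum_zw(z)H_z$. It is $\mathcal C^1$ and has the same vertex values as $v$. Since $G(v)=\sum_i[g_i]_0+\sum_j[f_j]_0$, it suffices by symmetry to prove

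$$E(W_i)+\sum_z|W_i(z)|E(H_z)\le\bar\alpha\,[g_i]_0. \tag{A.4}$$

*Step 2: estimates.* Fix $i$. For an edge $F$ of length $k$ on the line $x=x_i$, let $\hat g_F$ be $g_i|_F$ rescaled to $[0,1]$. Then $[g_i]_0=\sum_Fk[\hat g_F]_0$. At an end of $F$, let $p$ be the value of $\hat g_F$ and $q$ its inward derivative, that is, $\hat g_F'(0)$ or $-\hat g_F'(1)$. At an interior knot, $[\![g_i']\!]=q_+/k_++q_-/k_-$.

Every horizontal step is within a factor $\rho$ of every vertical step. For any vertical step $k$, it follows that

$$\bar h,\ \bar k\le\rho k,\qquad h_+h_-,\ k_+k_-\le\rho^2k^2. \tag{A.5}$$

Here we used $\bar k\le\sqrt{k_+k_-}$ and $k_\pm\le\rho^2k$ for the neighbor of $k$; we apply the bounds involving $k_\pm$ only with $k\in\{k_+,k_-\}$.

By (A.1) and (A.5),

$$E(\chi_i\otimes g_i)\le\rho^2\sum_Fk\big(a_2[\hat g_F]_0+2a_1[\hat g_F]_1+a_0[\hat g_F]_2\big). \tag{A.6}$$

At an interior knot $y_j$, for $k\in\{k_+,k_-\}$,

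$$\tfrac12E(\chi_i\otimes\xi_j)\le\tfrac12a_0a_2(h_+h_-+k_+k_-)+a_1^2\bar h\bar k\le A\rho^2k^2.$$

The mixed term at $y_j$ thus contributes at most $\rho^2\sum_\pm k_\pm A|q_\pm|$ to $E(W_i)$.

At the vertex $z=(x_i,y_j)$, the definition of $W_i$ and (A.2) give

$$W_i(z)=-\frac{\bar h\bar k}{24}\sum_\pm\frac{p+q_\pm/12}{k_\pm},$$

$$\bar h\bar k\,E(H_z)=8\bar h\bar k+4\sigma(h_+h_-+k_+k_-)\le24B\rho^2k^2.$$

Hence $|W_i(z)|E(H_z)\le\rho^2\sum_\pm k_\pm B|p+q_\pm/12|$.

At a boundary vertex $z$ of the line there is no mixed term. There $W_i(z)=-\bar hp/12$ and

$$\bar hE(H_z)=4\bar h+2\sigma(k+h_+h_-/k)\le12B\rho^2k.$$

The contribution is at most $\rho^2kB|p|\le\rho^2k\big(B|p+q/12|+A|q|\big)$, by (A.3).

The function $W_i$ vanishes at all other vertices. Thus each end of each edge adds at most $\rho^2k\big(A|q|+B|p+q/12|\big)$ to (A.6). The left-hand side of (A.4) is therefore at most $\rho^2\sum_Fk\,\Phi(\hat g_F)$, and Lemma A.1 concludes. ∎

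*Proof of parts* 1 *and* 2. For any $v$ with $J_h(v)<\infty$, Lemma A.2 gives

$$J_h(v^*)\le J_h(v)-(\alpha-\bar\alpha)G(v).$$

If $\alpha>\bar\alpha$, a minimizer must have $G(v)=0$. For finite $\beta$, the interpolant $\tilde v=v-\sum_z(v(z)-\varpi_z)H_z$ has the same jumps as $v$, so

$$J_h(\tilde v)\le J_h(v)-(\beta-\bar\beta)\sum_z|v(z)-\varpi_z|.$$

If $\beta>\bar\beta$, a minimizer must interpolate. ∎

For the lower bounds, take cells that are $\rho$ times wider than they are high. Change variables so that the mesh is the integer grid on $[0,N]^2$. From now on all sums are computed in the new variables. The energy becomes

$$E=\rho^{-1}E_{xx}+2E_{xy}+\rho E_{yy},$$

and the jumps across vertical edges carry the weight $\alpha/\rho$. Call $(\lambda_i)_{i=0}^N$ *admissible* if $\lambda_0=\lambda_N=0$ and each pair $(\lambda_i,\lambda_{i+1})$ lies in $[-1,1]^2$ or is one of $\pm(\sigma,-\sigma)$, $\pm(\sigma,0)$, $\pm(0,\sigma)$.

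LEMMA A.3. *Let $n$ be an integer with $1\le n<N/2$. There are numbers $\nu_0,\dots,\nu_N$, with $\nu_j=1$ for $n<j<N-n$ and $\sum_j\nu_j=N-n$, such that*

$$\Big(1+\frac2n\Big)E_{xx}(v)\ge\Big|\sum_{i=1}^{N-1}\sum_{j=0}^N\lambda_i\nu_j\big(v(i+1,j)-2v(i,j)+v(i-1,j)\big)\Big|$$

*for all $v\in X_h\cap\mathcal C^1$ and all admissible $\lambda$. The same holds with $x$ and $y$ exchanged.*

*Proof.* Let $f$ be a $\mathcal C^1$ cubic spline on $[0,N]$, and extend $\lambda$ piecewise linearly. On one interval write $f''=f_0+f_1t$. The contribution of this interval to $[f]_2$ is

$$\tfrac49|f_0|+\tfrac59\max\big(|f_0|,|f_1|/\sigma\big).$$

It dominates $|\int\lambda f''|$ when $|\lambda|\le1$, because the rule is exact for $\lambda f''$. It also dominates both $\frac\sigma3|f_1|$ and $\frac{13}{18}|f_0|+\frac\sigma6|f_1|$. Since $\sigma/2<13/18$, this covers the remaining cases $\lambda=\pm\sigma t$ and $\lambda=\pm\sigma(1\pm t)/2$. Integration by parts now gives

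$$[f]_2\ge\Big|\sum_{i=1}^{N-1}\lambda_i\big(f(i+1)-2f(i)+f(i-1)\big)\Big|. \tag{A.7}$$

Next let $\theta_j=\min\big(1,j/n,(N-j)/n\big)$. On $[j,j+1]$ define

$$\Theta=\tfrac12(\theta_j+\theta_{j+1})+\tfrac52(\theta_{j+1}-\theta_j)t,$$

so that $|\Theta|\le1+2/n$. The Hermite representation of $f$ gives

$$\int_j^{j+1}\Theta f=\frac{3\theta_j-\theta_{j+1}}4f(j)+\frac{3\theta_{j+1}-\theta_j}4f(j+1)+\frac{\theta_jf'(j)-\theta_{j+1}f'(j+1)}{12}.$$

The derivative terms cancel upon summation. Hence $\int_0^N\Theta f=\sum_j\nu_jf(j)$, with coefficients $\nu_j$ as in the statement. The four-point rule is exact for $\Theta f$, so

$$(1+2/n)[f]_0\ge\Big|\sum_j\nu_jf(j)\Big|. \tag{A.8}$$

Apply (A.7) to $v$ on each horizontal line of quadrature nodes. Then apply (A.8) to the $\mathcal C^1$ spline $y\mapsto\sum_i\lambda_i\big(v(i+1,y)-2v(i,y)+v(i-1,y)\big)$. ∎

We use one more fact. The rule for $v_{xy}$ is exact, so each cell contributes to $E_{xy}(v)$ at least the absolute mixed difference of its four vertex values.

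*Proof of part* 3. Take the data $\varpi_{(i,j)}=i^2+ij+(-1)^j$ and $n=\lfloor\sqrt N\rfloor$. Apply Lemma A.3 with interior values $\lambda_i=1$ in the $x$ direction and $\lambda_j=(-1)^j\sigma$ in the $y$ direction. Every $\mathcal C^1$ interpolant $v$ then satisfies, as $N\to\infty$,

$$N^{-2}J_h(v)\ge2/\rho+2+4\sigma\rho-o(1). \tag{A.9}$$

Let $U$ be the $1$-periodic extension of $s(1-s)$. Let $V$ be the $\mathcal C^1$ cubic spline with $V(j)=(-1)^j$ and $V'(j)=0$. On each interval $V=\pm(t^3-3t)/2$. There $V$ has mean zero, $|V|\le1$, $|V'|\le3$, $[V]_2=4\sigma$, and $[V]_0\approx0.658<2/3$. Consider the interpolant

$$\tilde v(x,y)=x^2+xy+V(y)\big(1-\tfrac14U(x)\big).$$

Inside the cells, $\tilde v_{xx}=2+V/2$ and $\tilde v_{xy}=1-U'V'/4$ are positive. Each cell therefore contributes $2$ to $E_{xx}$, $1$ to $E_{xy}$, and $4\sigma(1-\frac1{24})$ to $E_{yy}$. The only jumps are across vertical edges, and they have modulus $|V|/2$. Hence

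$$N^{-2}J_h(\tilde v)\le2/\rho+2+4\sigma\rho-\frac{\sigma\rho}6+\frac\alpha{3\rho}.$$

Since $\alpha\le0.64\rho^2$ and $0.64<\sigma/2$, this is smaller than the right-hand side of (A.9) for large $N$. All minimizers interpolate by part 2, so none of them is $\mathcal C^1$. ∎

*Proof of part* 4. Let $i_0=\lfloor N/2\rfloor$ and $n=i_0-1$. Take the data equal to one at $(i_0,i_0)$ and zero elsewhere. Let $\lambda$ equal $(\sigma,-\sigma,\sigma)$ at $(i_0-1,i_0,i_0+1)$ and zero elsewhere. By Lemma A.3, every $\mathcal C^1$ interpolant $v$ has $E_{xx}(v),E_{yy}(v)\ge4\sigma/(1+2/n)$. The four cells around the central vertex give $E_{xy}(v)\ge4$. Thus

$$J_h(v)\ge8+\frac{4\sigma(\rho+\rho^{-1})}{1+2/n}.$$

The right-hand side tends to $\bar\beta$, so it exceeds $\beta=J_h(0)$ for large $N$. All minimizers are $\mathcal C^1$ by part 1, so none of them interpolates. ∎
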